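\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Deviations from the mean on non-isoperimetric manifolds and Minkowski's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sets $A$ for which $f=-d(A,\cdot)$ attains
$$
D(x)=\sup_{f\in\F}\mu\{f-\E_\mu f\ge x\},
$$
where $\F$ is the class of $1$-Lipschitz functions on a complete connected Riemannian manifold of dimension at least two, and $\mu$ has a smooth positive density and a finite first moment. The nearest point projection onto such a set carries the outside mass to a multiple of surface measure. We deduce that these sets minimize perimeter at almost all volumes only if the space is isoperimetric. This forces a compact manifold to be homeomorphic to a sphere, and an isotropic measure on $\R^n$ to be Gaussian. On every compact manifold we find the sharp asymptotics of $D$ at the point where it vanishes, and show that the limit shapes of the extremal sets solve a Minkowski problem. On compact symmetric spaces with normalized volume, balls are extremal near that point if and only if the rank is one.
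\end{abstract}

\section{Introduction}

We begin with what is known about the largest deviations of a Lipschitz function from its mean. Let $(V,d,\mu)$ be a probability metric space, let $\F$ consist of the integrable $1$-Lipschitz functions on it, and put
\begin{equation}\label{D}
D(x)=\sup_{f\in\F}\mu\{f-\E_\mu f\ge x\}.
\end{equation}
Extending a Gaussian result of Bobkov \cite{Bob}, Dzindzalieta \cite{Dzi} showed that it is enough to consider the functions $f=-d(A,\cdot)$. He also identified the best $A$ when the space is \emph{isoperimetric}. This means that for each $t\in(0,1)$ a single set solves the problem
\begin{equation}\label{iso}
\text{minimize }\mu(A^h)\text{ subject to }\mu(A)\ge t,\qquad A^h=\{u:d(A,u)\le h\},
\end{equation}
for all $h>0$. The round sphere and the Gaussian space have this property. For these two spaces Aubrun, Jenkinson and Szarek \cite{AJS} later obtained bounds with optimal constants.

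\bigskip

Which sets are extremal when the space is not isoperimetric? Do they at least have the smallest perimeter, as caps and half-spaces do? These questions do not seem to have been considered, and we study them on Riemannian manifolds. Theorem~\ref{general} gives an equation satisfied by every extremal set. Theorem~\ref{converse} is a converse to Dzindzalieta's theorem, and answers the second question in the negative. Theorem~\ref{main} determines the limit shapes of small extremal sets on compact manifolds. They are convex, but need not be round.

\bigskip

Throughout, $V$ is a complete connected Riemannian manifold without boundary, of dimension $n\ge2$, and $d$ is its geodesic distance. The probability measure $\mu$ has a smooth positive density $\rho$, and distance functions are $\mu$-integrable. For nonempty closed $A\subset V$ put
$$
m(A)=\E_\mu d(A,\cdot)=\int_0^\infty\bigl(1-\mu(A^h)\bigr)\,dh,\qquad m_*=\sup_{p\in V}m(\{p\})\le\infty .
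$$
If $A=\{f-\E_\mu f\ge x\}$ is nonempty, then $f\ge\E_\mu f+x-d(A,\cdot)$, so $m(A)\ge x$. The reduction of \cite{Dzi} therefore reads
\begin{equation}\label{sets}
D(x)=\sup\{\mu(A):m(A)\ge x\}\qquad\text{for }0<x<m_* ,
\end{equation}
while $D(x)=1$ for $x\le0$ and $D(x)=0$ for $x\ge m_*$. We call a closed set \emph{extremal} for $x$ if it attains \eqref{sets}.

\begin{lemma}\label{basic}
Extremal sets exist for all $x\in(0,m_*)$. The function $D$ is a decreasing homeomorphism of $(0,m_*)$ onto $(0,1)$, with inverse
$$
T(t)=\max\{m(A):\mu(A)\ge t\}.
$$
If $A$ is extremal for $x$, then $m(A)=x$ and $A$ is the support of $\mu|_A$.
\end{lemma}

\begin{proof}
Closed sets $A_j$ with measures bounded away from zero meet a fixed ball. Along a subsequence $d(A_j,\cdot)\to d(A,\cdot)$ locally uniformly, for some closed $A$. Then $m(A_j)\to m(A)$ and $\mu(A)\ge\limsup\mu(A_j)$, so both suprema are attained. Removing points from a closed set, so that it remains closed and nonempty, strictly increases $m$. In particular $0<T(t)<m_*$. Also $0<D(x)<1$.

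Let $0<\mu(A)<1$. Passing to $A^h$ strictly increases the measure and lowers $m$ by at most $h$. Hence $T(D(x))=x$, and extremal sets have $m(A)=x$. For $u\notin A$, deleting the open ball of radius $d(A,u)+h$ about $u$ strictly increases $m$, and the loss of measure tends to $0$ with $h$. Hence $D(T(t))=t$. Finally, if the support of $\mu|_A$ were smaller than an extremal set $A$, it would have the same measure and larger $m$.
\end{proof}

Thus, for $0<x<m_*$, the functions attaining \eqref{D} are exactly the functions $c-d(A,\cdot)$ with $A$ extremal.

We use the weighted perimeter
$$
P(A)=\sup_{|X|\le1}\int_A\dv_\mu X\,d\mu,\qquad \dv_\mu X=\rho^{-1}\dv(\rho X),
$$
where vector fields are always smooth and compactly supported. If $P(A)<\infty$, we write $P_A$ for the perimeter measure; see \cite{Mag,Rit} for the standard theory. The function $d(A,\cdot)$ is differentiable at almost every $u\notin A$, and such a point is joined to $A$ by a unique shortest geodesic. Let $\pr(u)\in A$ be the starting point of this geodesic and $\xi(u)$ its initial unit velocity.

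Our first result holds on the whole range $0<x<m_*$.

\begin{theorem}\label{general}
Every extremal set $A$ has finite perimeter, and for all Borel sets $B$
\begin{equation}\label{equi}
\mu\{u\notin A:\pr(u)\in B\}=\bigl(1-\mu(A)\bigr)\frac{P_A(B)}{P(A)}.
\end{equation}
If $A_t$ denotes any extremal set of measure $t$, then
\begin{equation}\label{formula}
x=\int_{D(x)}^1\frac{1-t}{P(A_t)}\,dt\qquad\text{for }0<x<m_* .
\end{equation}
\end{theorem}

For bounded $C^2$ domains in $\R^n$ with Lebesgue measure, condition \eqref{equi} corresponds to the overdetermined Monge--Kantorovich problem of Crasta and Fragal\`a \cite{CF}. Here no regularity of $A$ is known in advance.

\begin{proof}
Let $t=\mu(A)$, and let $\tau$ be the image of $\mu|_{V\setminus A}$ under $\pr$. For a vector field $X$ with flow $\Phi_s$ put
$$
\alpha(X)=\int_A\dv_\mu X\,d\mu,\qquad
\beta(X)=\int_{V\setminus A}\langle X(\pr u),\xi(u)\rangle\,d\mu(u).
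$$

\emph{Step 1: first variation.} Let $A_j\subset A$ be closed, $\mu(A_j)\to t$, and $s_j\to0$. We claim that
\begin{equation}\label{var}
\begin{split}
\mu(\Phi_{s_j}A_j)&=\mu(A_j)+s_j\alpha(X)+o(s_j),\\
m(\Phi_{s_j}A_j)&=m(A_j)-s_j\beta(X)+o(s_j).
\end{split}
\end{equation}
The first line is a change of variables. For the second, fix $u\notin A$ with a unique shortest geodesic from $A$, and let $g=d(\cdot,u)$. As $a\to\pr(u)$, shortest geodesics from $a$ to $u$ converge to this geodesic, so $\nabla g(a)\to-\xi(u)$ along points of differentiability. Since $g$ is Lipschitz,
$$
g(\Phi_sa)-g(a)=-s\langle X(\pr u),\xi(u)\rangle+o(s)\qquad\text{as }a\to\pr(u),\ s\to0 .
$$
By Lemma~\ref{basic}, each point of $A$ is a limit of points of $A_j$. Hence the minimizers of $g$ and of $g\circ\Phi_{s_j}$ on $A_j$ tend to $\pr(u)$. Taking these minimizers for $a$, we get
\begin{equation}\label{point}
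d(\Phi_{s_j}A_j,u)-d(A_j,u)=-s_j\langle X(\pr u),\xi(u)\rangle+o(s_j).
\end{equation}
For all $u\in V$ the left side is at most $|s_j|\sup|X|$ in absolute value. It vanishes on $A_j\cap\Phi_{s_j}A_j$, a subset of $A$ whose measure tends to $t$. Bounded convergence gives \eqref{var}.

\emph{Step 2: the multiplier.} Since $V$ is connected and $0<t<1$, there is a field $Y$ with $\alpha(Y)=1$. By extremality and \eqref{var} with $A_j=A$, the inequality $\alpha(X)>0$ implies $\beta(X)\ge0$. By linearity, $\beta=\lambda\alpha$ for some $\lambda\ge0$.

For $A_j$ as in Step 1 and any $c>1$, apply the flow of $Y$ to $A_j$ for time $c\,\mu(A\setminus A_j)$. For large $j$ the resulting set has measure at least $t$, so its value of $m$ is at most $m(A)$. Using \eqref{var} and letting $c\downarrow1$, we obtain
\begin{equation}\label{remove}
m(A_j)-m(A)\le(\lambda+o(1))\,\mu(A\setminus A_j).
\end{equation}

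\emph{Step 3: $\lambda$ is positive.} Take a closed ball $B$ disjoint from $A$, and let $r=d(A,B)$. For $0<s<1$ put
\begin{gather*}
Z=\{z:d(A,z)=r,\ d(B,z)\le1+\max\nolimits_Bd(A,\cdot)\},\\
A'_s=\{a\in A:d(Z,a)\ge r+s\}.
\end{gather*}
Suppose that $u\in B$, $a\in A'_s$ and $d(u,a)<d(A,u)+s$. A shortest geodesic from $u$ to $a$ meets $Z$, so its length is at least $(d(A,u)-r)+(r+s)$, a contradiction. Thus $m(A'_s)-m(A)\ge s\mu(B)$.

Apply the Bishop--Gromov inequality to the Voronoi cells of finite subsets of the compact set $Z$, and pass to the limit. It follows that the ratio of $\vol\{d(Z,\cdot)<h\}$ to the volume of an $h$-ball in a suitable hyperbolic space is nonincreasing for $h\le r+1$. Therefore
$$
\mu(A\setminus A'_s)\le\mu\{r\le d(Z,\cdot)<r+s\}=O(s),
$$
and \eqref{remove} gives $\lambda>0$. Now $\lambda|\alpha(X)|=|\beta(X)|\le\int|X|\,d\tau$. Hence $P(A)<\infty$ and $\lambda P_A\le\tau$.

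\emph{Step 4: the reverse inequality.} The distance from $A\cap\Phi_sA$ is at least the larger of the distances from $A$ and from $\Phi_sA$. So \eqref{point} and \eqref{remove} give
\begin{equation}\label{neg}
\int_{V\setminus A}\langle X(\pr u),\xi(u)\rangle_-\,d\mu(u)
\le\lambda\liminf_{s\downarrow0}\frac{\mu(A\setminus\Phi_sA)}{s}.
\end{equation}
Let $\chi\ge0$ be smooth and compactly supported in a chart with an orthonormal frame $E_1,\dots,E_n$. Take $X=\chi\sum\theta_iE_i$, where $\theta\in S^{n-1}$. Let $d\theta$ be the uniform probability measure, and $c_n=\int(\theta_1)_+d\theta$. For smooth $f$, integration along the flow gives
$$
\iint(f-f\circ\Phi_{-s})_+\,d\mu\,d\theta\le s(1+Cs)\,c_n\int\chi|\nabla f|\,d\mu
$$
for small $s>0$, with $C$ independent of $f$. Let $f$ run through mollifications of $1_A$. The last integral tends to $\int\chi\,dP_A$, and the left side tends to $\int\mu(A\setminus\Phi_sA)\,d\theta$. Averaging \eqref{neg} over $\theta$ and using Fatou's lemma, we get $\int\chi\,d\tau\le\lambda\int\chi\,dP_A$. Thus $\tau=\lambda P_A$. Comparing total masses gives $\lambda=(1-t)/P(A)$ and \eqref{equi}.

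\emph{Step 5: integration.} The flow of $Y$ shows that
$$
T(t+\eta)\ge T(t)-\lambda\eta+o(\eta)
$$
as $\eta\to0$ from either side. Hence $T'(t)=-(1-t)/P(A_t)$ wherever $T$ is differentiable, and there is no point with $T'(t)=-\infty$. By de la Vall\'ee Poussin's theorem \cite[Ch.~IV]{Sak37}, the singular part of a continuous monotone function is carried by the points where its derivative is infinite. So $T$ is locally absolutely continuous. Since $T(1-)=0$, formula \eqref{formula} follows.
\end{proof}

\bigskip

We next compare \eqref{formula} with the isoperimetric profile
$$
I(t)=\inf\{P(A):\mu(A)=t\}.
$$
We recall some standard facts. Since $\mu$ is finite and $V$ is connected, $I$ is positive and continuous on $(0,1)$. It satisfies $I(t)=I(1-t)$, and the infimum may be taken over compact smooth domains. Also $P(A)\le\liminf_{h\downarrow0}(\mu(A^h)-\mu(A))/h$.

Put $Q(t)=\int_{1/2}^tds/I(s)$ and $L=Q(1-)\le\infty$. Let $F$ be the distribution function with quantile function $Q$; it is continuous and symmetric. The monotone function $h\mapsto Q(\mu(A^h))$ has derivative at least $1$ almost everywhere while $\mu(A^h)<1$. This gives the familiar bound
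\begin{equation}\label{enl}
\mu(A^h)\ge F\bigl(Q(\mu(A))+h\bigr)\qquad\text{for }0<\mu(A)<1,\ h\ge0 .
\end{equation}

\begin{theorem}\label{converse}
The following conditions are equivalent.
\begin{enumerate}
\item[(a)] The space $(V,d,\mu)$ is isoperimetric.
\item[(b)] For almost every $t\in(0,1)$, some extremal set of measure $t$ has perimeter $I(t)$.
\item[(c)] For all $x\in(0,m_*)$ we have $x=\int_{D(x)}^1(1-t)\,I(t)^{-1}dt$.
\item[(d)] Some $\varphi\in\F$ has distribution function $F$.
\end{enumerate}
\end{theorem}

Nakajima and Shioya \cite{NS}, following Gromov, described the spaces in which the law of one Lipschitz function dominates all the others, as happens in (d). The new point is that such a function must exist under (a) or (b), which assume no relation between the sets of different measures.

\begin{proof}
Assume (a), and let $A$ solve \eqref{iso} for all $h$. We may take $A$ closed. As observed in \cite{Dzi}, it attains $T(t)$, so it is extremal and has measure $t$. For each compact smooth domain $B$ of measure $t$,
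$$
P(A)\le\liminf_{h\downarrow0}\frac{\mu(A^h)-t}{h}\le\lim_{h\downarrow0}\frac{\mu(B^h)-t}{h}=P(B).
$$
This proves (b). By \eqref{formula}, (b) implies (c).

Condition (c) says that $m(A_t)=\int_0^\infty(1-F(Q(t)+h))\,dh$. So $A_t$ gives equality in \eqref{enl} for almost all $h$, and by right continuity for all $h$. The function $\varphi_t=Q(t)+d(A_t,\cdot)$ therefore satisfies $\mu\{\varphi_t\le r\}=F(r)$ for $r\ge Q(t)$. For $t<1/2$ these $1$-Lipschitz functions have median $0$, so they converge pointwise along some sequence $t\to0$. The limit satisfies (d).

Under (d), the set $\{\varphi\le r\}^h$ is contained in $\{\varphi\le r+h\}$, which has measure $F(r+h)$. By \eqref{enl}, the set $\{\varphi\le r\}$ solves \eqref{iso} with $t=F(r)$ for every $h$.
\end{proof}

\bigskip

We will see that a compact manifold satisfying these conditions is homeomorphic to a sphere. On other compact manifolds a different description of the extremal sets is needed, and it comes from convex geometry.

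For compact $C\subset\R^n$, let $|C|$ be its volume and $H_C(\theta)=\max_{y\in C}\langle y,\theta\rangle$ its support function. Let $\omega_n$ be the volume of the unit ball. We use two theorems of Minkowski \cite[Sections 7.2, 8.1, 8.2]{Sch}. First, a probability measure $\nu$ on $S^{n-1}$ with full support and barycentre $0$ is the surface area measure of a convex body $K$, unique up to translation. Second, for every compact convex $C$,
\begin{equation}\label{mink}
\int H_C\,d\nu\ge n|K|^{(n-1)/n}|C|^{1/n},
\end{equation}
and when $|C|>0$ equality holds exactly if $C$ is homothetic to $K$.

For $p\in V$, let $\theta_p(u)\in T_pV$ be the initial direction of the shortest geodesic from $p$ to $u$, defined for almost all $u$. Let $\nu_p$ be the law of $\theta_p$ under $\mu$. It has full support. We identify nearby tangent spaces by a local orthonormal frame. We now come to the main result.

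\begin{theorem}\label{main}
Let $V$ be compact and $\mathcal M=\{p:m(\{p\})=m_*\}$. For $p\in\mathcal M$, the measure $\nu_p$ is the surface area measure of a convex body $K_p\subset T_pV$. Put $W_p=K_p/(n|K_p|)$. Then
\begin{equation}\label{asym}
\lim_{\eps\downarrow0}\frac{D(m_*-\eps)}{\eps^n}=\kappa,\qquad\text{where }
\kappa=\max_{p\in\mathcal M}\rho(p)|W_p| .
\end{equation}
Let $A_j$ be extremal for $m_*-\eps_j$, where $\eps_j\downarrow0$, and let $p_j\in A_j$. Along a subsequence, $p_j$ tends to a point $p\in\mathcal M$ attaining $\kappa$, and $\eps_j^{-1}\exp_{p_j}^{-1}(A_j)$ tends to a translate of $W_p$ in the Hausdorff metric.

Moreover $|W_p|\ge\omega_n$, with equality if and only if $\nu_p$ is uniform.
\end{theorem}

\begin{proof}
Suppose that $p_j\to p$, $\delta_j\to0+$, and that compact sets $C_j$ converge to $C$. If $u\ne p$ is outside the cut locus of $p$, then $d(\cdot,u)$ is smooth near $p$ and has gradient $-\theta_p(u)$ at $p$. By bounded convergence,
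\begin{equation}\label{exp}
\frac{m(\{p_j\})-m(\exp_{p_j}\delta_jC_j)}{\delta_j}\longrightarrow\int H_C\,d\nu_p .
\end{equation}
Take $p_j=p\in\mathcal M$ and $C_j=\{y\}$. We get $\int\langle y,\theta\rangle\,d\nu_p(\theta)\ge0$ for all $y$. So $\nu_p$ has barycentre $0$, and $K_p$ exists.

We have $\int H_{W_p}d\nu_p=1$. Applying \eqref{mink} to the convex hull of a compact set $C$ gives
\begin{equation}\label{best}
\int H_C\,d\nu_p\le1\quad\Longrightarrow\quad|C|\le|W_p| .
\end{equation}
If $|C|=|W_p|$ here, then the convex hull is a translate of $W_p$. It coincides with $C$, which is a closed subset of full volume. Taking for $C$ the unit ball proves the last assertion of the theorem.

For $p\in\mathcal M$ and $0<c<1$, formula \eqref{exp} shows that $m(\exp_p c\eps W_p)\ge m_*-\eps$ for small $\eps$. Hence
\begin{equation}\label{lower}
\liminf_{\eps\downarrow0}\eps^{-n}D(m_*-\eps)\ge\sup_{p\in\mathcal M}\rho(p)|W_p| .
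\end{equation}

Now let $A_j$ and $p_j$ be as in the statement. We pass to subsequences freely. The sets $A_j$ converge to a closed set $A$ with $m(A)=m_*$. A set with two or more points has $m<m_*$, so $A=\{p\}$ with $p\in\mathcal M$. In particular $\delta_j=\diam A_j\to0$.

We claim that $\delta_j=O(\eps_j)$. Otherwise we may assume that $\eps_j/\delta_j\to0$ and that $\delta_j^{-1}\exp_{p_j}^{-1}(A_j)$ converges to a set $C$ of diameter $1$ containing $0$. Since $m(\{p_j\})-m(A_j)\le\eps_j$, formula \eqref{exp} gives $\int H_C\,d\nu_p\le0$. This is impossible, because $H_C$ is continuous, nonnegative and not identically zero.

So we may assume that $\eps_j^{-1}\exp_{p_j}^{-1}(A_j)$ converges to a compact set $C$. By \eqref{exp}, $\int H_C\,d\nu_p\le1$. Volume is upper semicontinuous in the Hausdorff metric, so \eqref{best} yields
$$
\limsup_j\eps_j^{-n}\mu(A_j)\le\rho(p)|C|\le\rho(p)|W_p| .
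$$
Comparison with \eqref{lower} shows that $p$ attains the supremum and that $|C|=|W_p|$. Thus $C$ is a translate of $W_p$. As the original sequence was arbitrary, \eqref{asym} follows.
\end{proof}

\section{Classical spaces and corollaries}

We now apply these theorems to spheres, Euclidean spaces, symmetric spaces and tori. The standing assumptions on $V$ and $\mu$ remain in force.

By the theorem of L\'evy and Schmidt, the round sphere with normalized volume is isoperimetric. Topologically there is no other compact example. Once condition (d) is available, the argument below is that of \cite[Theorem 4.1]{NS} and \cite[Theorem 3.2]{HP}. For the metric statement we use the theorem of Green, Berger, Kazdan, Weinstein and Yang \cite{Bes,Yan}: a compact Riemannian manifold in which the cut locus of every point is a single point is a round sphere.

\begin{corollary}\label{sphere}
If $V$ is compact and satisfies one of the conditions of Theorem~\ref{converse}, then $V$ is homeomorphic to $S^n$. If in addition the isometries of $V$ act transitively, then $V$ is a round sphere.
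\end{corollary}

\begin{proof}
The function $\varphi$ in (d) is bounded, so $L<\infty$, and there are points $p,q$ with $\varphi(p)=-L$ and $\varphi(q)=L$. Applying \eqref{enl} to small balls gives $\mu\{d(p,\cdot)\le h\}\ge F(h-L)$. But $d(p,\cdot)\ge L+\varphi$, and $L+\varphi$ has distribution function $F(h-L)$. Hence $d(p,\cdot)=L+\varphi$. In the same way $d(q,\cdot)=L-\varphi$.

Thus every point lies on a shortest geodesic from $p$ to $q$. Considering points near $p$, we see that every geodesic from $p$ is shortest up to length $2L$, where it reaches $q$. So the cut locus of $p$ is $\{q\}$, and $\exp_p$ identifies $V$ with a closed ball whose boundary is collapsed to a point. If $V$ is homogeneous, every point has a one-point cut locus.
\end{proof}

The standard Gaussian measure $\gamma_n$ is isoperimetric by the theorem of Borell \cite{Bor} and Sudakov and Tsirel'son \cite{ST}. Bobkov and Houdr\'e \cite{BH} characterized Gaussian measures among product measures by the extremality of half-spaces (see also \cite{KPS}), and the comparison of variances below is in that spirit. Recently Bartoli and Saracco \cite{BS} showed that, on convex sets of finite measure, Talenti's symmetrization by a nested family of isoperimetric sets must use parallel half-spaces. We assume no product structure, no nesting and no particular shape.

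\begin{corollary}
Let $V=\R^n$, $n\ge2$, and let $\mu$ have a smooth positive density, mean zero and identity covariance matrix. The conditions of Theorem~\ref{converse} hold if and only if $\mu=\gamma_n$.
\end{corollary}

\begin{proof}
Assume (d). We have $L=\infty$, since otherwise \eqref{enl} would give a ball of full measure. For $r<s$, the closed set $\{\varphi\le r\}^{s-r}$ has full measure in $\{\varphi\le s\}$, so it contains the open set $\{\varphi<s\}$. Hence $d(\{\varphi\le r\},\cdot)=(\varphi-r)_+$. The same holds for $-\varphi$.

So for each $R>0$ there are points $a_R,b_R$ of norm $R$ at which $\varphi$ equals $\varphi(0)-R$ and $\varphi(0)+R$. Since $|b_R-a_{R'}|\ge R+R'$, we have $b_R=-a_R=R\theta$ for a fixed unit vector $\theta$. Letting $R\to\infty$ in
$$
R-|u-R\theta|\le\varphi(u)-\varphi(0)\le|u+R\theta|-R
$$
gives $\varphi(u)=\varphi(0)+\langle u,\theta\rangle$. Taking means, we find $\varphi(0)=0$.

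The half-spaces $\{\varphi\le r\}$ are extremal. For them \eqref{equi} reads
$$
\int_r^\infty\rho(s\theta+y)\,ds=\lambda(r)\rho(r\theta+y)\qquad\text{for almost all }y\perp\theta .
$$
The conditional law of $\varphi$ given $y$ therefore has hazard rate $1/\lambda(r)$, which does not depend on $y$. So $\varphi$ is independent of the projection onto $\theta^\perp$.

For a unit vector $\eta$, let $Q_\eta$ be the quantile function of $\langle\cdot,\eta\rangle$. By \eqref{enl}, $0\le Q_\eta(t)-Q_\eta(s)\le Q(t)-Q(s)$ for $s<t$. Both laws have mean $0$ and variance $1$, so $Q_\eta=Q$. The characteristic function of $\mu$ thus has the form $\psi(|\cdot|)$. Independence gives $\psi(\sqrt{a^2+b^2})=\psi(a)\psi(b)$, and hence $\mu=\gamma_n$.
\end{proof}

Even on the round sphere, a change of density can produce any smooth, positively curved limit shape.

\begin{corollary}
Let $K\subset\R^n$ be a convex body with smooth boundary, positive Gauss curvature and surface area $1$. There is a smooth positive probability density on the unit sphere $S^n$ for which $\mathcal M$ is a single point $p$ and $K_p=K$.
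\end{corollary}

\begin{proof}
The surface area measure of $K$ has a smooth positive density. Write it as $\eta\,d\theta+(1-\eta)\nu'$, where $0<\eta<1$ and $\nu'$ is a smooth probability measure with barycentre $0$. Let $\mu'$ be the law of a point whose direction from $-p$ has law $\nu'$, and whose distance from $-p$ is independent of the direction, with a smooth density compactly supported in $(0,\pi/8)$. Let $\mu=\eta\sigma_n+(1-\eta)\mu'$, where $\sigma_n$ is normalized volume. Then $\nu_p$ is the surface area measure of $K$.

The function $g(q)=\int d(q,u)\,d\mu'(u)$ is strictly convex on the ball of radius $\pi/4$ about $-p$, and has a critical point at $-p$. Outside this ball $g>\pi/8>g(-p)$. So $-p$ is its only minimizer. Since $m(\{q\})=\eta\pi/2+(1-\eta)(\pi-g(-q))$, we get $\mathcal M=\{p\}$.
\end{proof}

We turn to compact symmetric spaces with normalized volume. Apart from spheres, those of rank one are the real, complex and quaternionic projective spaces and the Cayley plane. By Corollary~\ref{sphere}, only the spheres among them are isoperimetric. Nevertheless $D$ can be found exactly near $m_*$. Let $\ell$ be the diameter, $v(r)$ the measure of a ball of radius $r$, and $G(r)=\int_r^\ell(1-v(s))\,ds$ the value of $m$ on this ball.

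Nardulli \cite[Theorems 2 and 4]{Nar} proved that, on a compact manifold, a perimeter minimizer of small volume is bounded by a radial graph and is determined by its volume and the centre of mass of its boundary. In rank one the isotropy group is transitive on directions, so these minimizers are balls. We combine this with an expansion in spherical harmonics, in the manner of Fuglede \cite{Fug}.

\begin{corollary}\label{rankone}
For a compact symmetric space of rank one with normalized volume, there is $r_0>0$ such that
$$
D(G(r))=v(r)\qquad\text{for }0<r<r_0,
$$
and the extremal sets for $G(r)$ are exactly the closed balls of radius $r$.
\end{corollary}

\begin{proof}
Let $A$ be extremal with $\mu(A)=v(r)$, so that $m(A)\ge G(r)$. By Theorem~\ref{main}, $\diam A=O(r)$. Put $a=\sqrt r$. All estimates below are uniform as $r\to0$.

Let $p$ minimize $\int_{A^a}d(p,u)^2d\mu(u)$. After rescaling by $1/a$, the set $A^a$ lies between concentric balls of radii $1$ and $1+o(1)$, in a metric which tends to the Euclidean one. Hence $A$ lies within distance $o(a)$ of $p$. In polar coordinates about $p$ we have $d\mu=v'(s)\,ds\,d\theta$ for $0<s<\ell$. Below, $\|\cdot\|$ is the norm of $L_2(d\theta)$.

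For $a/2\le s\le3a$, the gradient of $d(A,\cdot)$ makes an angle $o(1)$ with the radial direction. So for $a\le h\le2a$ we can write $A^h=\{s\le R_h(\theta)\}$, where $R_h=h+o(a)$ is Lipschitz in $(h,\theta)$. The equation $|\nabla d(A,\cdot)|=1$ gives, almost everywhere,
\begin{equation}\label{eik}
\partial_hR_h=1+(1+o(1))\frac{|\nabla_\theta R_h|^2}{2h^2}.
\end{equation}
Define $b$ by $v(b)=\mu(A^a)$, and put $\phi=R_a-b=o(a)$. By the choice of $b$ and $p$,
$$
\int\!\!\int_b^{b+\phi}v'(s)\,ds\,d\theta=0,\qquad
\int\theta\int_b^{b+\phi}sv'(s)\,ds\,d\theta=0 .
$$
Thus the spherical harmonic components of $\phi$ of degrees $0$ and $1$ are $o(\|\phi\|)$. If $\Pi$ is the projection onto degrees at least $2$, then $\|\Pi\phi\|=(1-o(1))\|\phi\|$.

Put $w_h=R_h-R_a-(h-a)$ and $\Gamma=\int w_{2a}\,d\theta$. By \eqref{eik}, $0\le w_h\le w_{2a}=o(a)$. So $\|w_h\|^2\le o(a)\Gamma$, and $\|\Pi R_h\|\ge\|\Pi\phi\|-o(\sqrt{a\Gamma})$. Since $\|\nabla_\theta R_h\|^2\ge2n\|\Pi R_h\|^2$, integrating \eqref{eik} gives
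$$
\Gamma\ge\frac{n-o(1)}{2a}\,\min_{a\le h\le2a}\|\Pi R_h\|^2 .
$$
Together these estimates yield
\begin{equation}\label{gain}
\Gamma\ge\frac{n-o(1)}{2a}\,\|\phi\|^2 .
\end{equation}

Radial paths show that $m(A^{2a})\le\int G(R_{2a})\,d\theta$. As $G'=-(1-v)$,
\begin{align*}
m(A^a)&\le\int_a^{2a}\!\!\int(1-v(R_h))\,d\theta\,dh+\int G(R_{2a})\,d\theta\\
&=\int G(R_a)\,d\theta-(1-o(1))\Gamma .
\end{align*}
Let $c=(1-v(b))/v'(b)$. The function $G+cv$ has derivative $0$ at $b$, and second derivative $(n-1+o(1))/a$ at points $a+o(a)$. Since $\int v(R_a)\,d\theta=v(b)$, Taylor's formula gives
$$
\int G(R_a)\,d\theta=G(b)+\frac{n-1+o(1)}{2a}\,\|\phi\|^2 .
$$
With \eqref{gain}, this shows that $m(A^a)\le G(b)-\|\phi\|^2/(4a)$ for small $r$.

Small balls minimize perimeter, so \eqref{enl} gives $\mu(A^h)\ge v(r+h)$ for $h\le a$. In particular $b\ge r+a$, and
$$
m(A)\le\int_0^a(1-v(r+h))\,dh+G(b)-\frac{\|\phi\|^2}{4a}\le G(r).
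$$
Equality must hold throughout, so $\phi=0$ and $b=r+a$. Thus $A^a$ is the ball of radius $r+a$ about $p$. Then $A$ lies in the closed ball of radius $r$ about $p$, and equals it because the measures agree.
\end{proof}

For example, in the complex projective space of complex dimension $k$ and diameter $\pi/2$ we have $D(x)=\sin^{2k}r$ for $x=\int_r^{\pi/2}(1-\sin^{2k}s)\,ds$ and $r<r_0$. The proof gives no explicit value of $r_0$.

\bigskip

In higher rank balls are not optimal even asymptotically. We use Sakai's theorem \cite{Sak77}: in a compact symmetric space, a geodesic contained in a maximal flat torus has the same cut point in the space as in the torus.

\begin{corollary}
For a compact symmetric space of rank at least two with normalized volume, $K_p$ is not a ball. As $x\uparrow m_*$, the ratio of $D(x)$ to the measure of a ball $B$ with $m(B)=x$ tends to $|W_p|/\omega_n>1$.
\end{corollary}

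\begin{proof}
By \eqref{exp}, a ball with $m(B)=m_*-\eps$ has radius $\eps+o(\eps)$. So by Theorem~\ref{main} it is enough to show that $\nu_p$ is not uniform.

The Jacobian of $\exp_p$ at $X$ is $j(X)=\det\sum_{i\ge0}(-\mathcal R_X)^i/(2i+1)!$, where the Jacobi operator $\mathcal R_X$ is quadratic in $X$. Hence $J(X)=\int_0^1j(sX)s^{n-1}ds$ is an entire function. The density of $\nu_p$ at $\theta$ is proportional to $|X|^nJ(X)$, where $X$ is the tangent cut point in direction $\theta$. This density is continuous.

Let $\mathfrak a\subset T_pV$ be tangent to a maximal flat torus. By Sakai's theorem, the tangent cut points in $\mathfrak a$ form the boundary of a polytope. If $\nu_p$ were uniform, then $\langle X,X\rangle^nJ(X)^2$ would be a positive constant on a facet. Extending the inner product bilinearly, we would get the same constant on the complexified affine hull of that facet. Let $X_0$ be the point of the real affine hull nearest to $0$. Since $\dim\mathfrak a\ge2$, there is a vector $Y$ parallel to the facet with $|Y|=|X_0|$. At $X=X_0+iY$ we have $\langle X,X\rangle=0$, a contradiction.
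\end{proof}

The simplest spaces of higher rank are the flat tori, the Euclidean counterparts of the discrete tori in \cite{Dzi}. On the square torus the limit shape is explicit and its advantage over the disc is small. On cubic tori the advantage grows exponentially with the dimension.

\begin{corollary}
Let $\kappa_n$ be the constant in \eqref{asym} for $\R^n/\Z^n$ with Lebesgue measure, and put $l=\log(1+\sqrt2)$. For $n=2$, the body $K_p$ is bounded by the catenary arc
$$
8y_1=\sqrt2+l-\cosh8y_2,\qquad|8y_2|\le l,
$$
and its rotations through right angles, and
$$
\kappa_2=\frac{4}{l^2+2\sqrt2\,l-2}=3.150\ldots>\pi .
$$
Moreover, $\liminf_{n\to\infty}(\kappa_n/\omega_n)^{1/n}\ge\sqrt{e^3/(6\pi)}>1.03$.
\end{corollary}

\begin{proof}
Here $\nu_p$ is the law of $U/|U|$, with $U$ uniform on $[-1,1]^n$. For $n=2$ its density at angle $\vartheta\in[-\pi/4,\pi/4]$ is $1/(8\cos^2\vartheta)$. This is the radius of curvature of the stated arc at the point with normal angle $\vartheta$. The four arcs join at $(\pm l/8,\pm l/8)$ and enclose the area $(l^2+2\sqrt2\,l-2)/16$. Finally $\kappa_2=1/(4|K_p|)$.

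For large $n$, put $\psi(y)=2\log(2\cosh(y/2))$, and let $Y_i$ be independent with the logistic density $e^{-\psi}$. Then $\E\psi(Y_i)=2$, $\E Y_i\psi'(Y_i)=1$, and $U_i=\psi'(Y_i)$ is uniform on $[-1,1]$. Let $C=\{y:\sum\psi(y_i)\le2n\}$. By the central limit theorem, $\sum\psi(Y_i)$ lies in $[2n-\sqrt n,2n]$ with probability bounded away from zero. Hence $|C|^{1/n}\ge e^2-o(1)$. By convexity of $\psi$,
$$
0\le H_C(U)\le2n+\sum_{i=1}^n\bigl(Y_i\psi'(Y_i)-\psi(Y_i)\bigr).
$$
The summands are bounded, independent and of mean $-1$. Since $\E(n/|U|^2)\to3$, the Cauchy--Schwarz inequality gives $\int H_C\,d\nu_p\le(1+o(1))\sqrt{3n}$. By \eqref{best}, $\kappa_n^{1/n}\ge(1-o(1))e^2/\sqrt{3n}$. It remains to use $\omega_n^{1/n}\sim\sqrt{2\pi e/n}$.
\end{proof}

\end{document}
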